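# Latent tensor factorization meets spectral factorization: optimal estimation of low partition rank tensors in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $K$-way tensors that are sums of $r$ terms, each of rank one in some unfolding. The unfoldings may differ from term to term, and the terms may be ill-conditioned or nearly cancel. For fixed $K$ we give a randomized estimator that uses polynomially many arithmetic operations. On $n\times\cdots\times n$ tensors it denoises at the minimax rate $\sigma^2r/n$. Iterating it recovers the tensor to any precision from $O(rn^{K-1})$ noiseless Gaussian measurements, which is also optimal. Neither result assumes incoherence or a bounded signal-to-noise ratio. The estimate need not have low rank itself. We therefore also show how to compute $O(r)$ explicit terms whose error is within a factor $r^{O(1)}$ of the best $r$-term error, up to an exponentially small additive term. All constants depend only on $K$.

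## 1 Introduction

The latent approach to tensor estimation [19, 21] predicts with a sum of tensors, each of low rank in its own unfolding. In multitask learning, one summand may share features across tasks, a second may group customers, and a third may couple features with time. The appeal is that the user need not know which kinds of sharing are present.

The published guarantees cover only part of this model. Wimalawarne, Sugiyama and Tomioka [21] show that their scaled latent trace norm adapts to *one* unknown low-rank mode. Tomioka and Suzuki [19] allow a sum over modes, but every summand must have small spectral norm in the other modes. Li et al. [13] allow more general rearrangements, again under an incoherence condition.

Without such conditions, the model is the set of tensors of low *partition rank* [17]. This set need not be closed when $K\ge4$ [1], so a tensor of norm one may require arbitrarily large summands. Even its single-mode version, the slice rank, is NP-hard to compute [2].

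We show that the unrestricted model can nevertheless be estimated at the optimal rate in polynomial time (Table 1). Our main result, Theorem 1, gives for partition rank the deterministic error bound that singular value thresholding gives for matrices. Bounds for denoising, regression and multitask learning follow from it. Theorem 2 turns the same estimator into an explicit factorization.

Table 1: Mean squared error per entry in denoising an $n\times\cdots\times n$ tensor, up to constants depending on $K$. Here $\alpha$ bounds the spectral norm of each summand in the other modes.

| Method | Assumption on the true tensor | Error |
|---|---|---|
| (Scaled) latent trace norm [19, 21] | rank $r$ in one unknown mode | $\sigma^2r/n$ |
| Constrained latent trace norm [19] | $r$ single-mode terms, incoherence $\alpha$ | $(\sigma^2+\alpha^2/n^{K-1})\,r/n$ |
| Corollary 1 | **any $r$ terms, in any unfoldings** | $\sigma^2r/n$ |

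## 2 Ranks for tensors and their estimators

Fix $K\ge2$ and put $d=K-1$ and $N=n_1\cdots n_K\ge 2$. We view $W\in\mathbb C^{n_1\times\cdots\times n_K}$ as a multilinear map $W(x_1,\dots,x_d)\in\mathbb C^{n_K}$. For real data, take the real part of the output. Constants $C,c$ and the degrees of polynomial time bounds depend only on $K$. Exact real arithmetic, elementary functions, eigendecompositions and Gaussian draws count as basic operations.

### 2.1 Existing ranks and relaxations

A *term* is a tensor $q(x_S)\,h(x_{[d]\setminus S})$, where $\emptyset\ne S\subseteq[d]$, $q$ is a scalar multilinear form, and $h$ is multilinear with values in $\mathbb C^{n_K}$. Terms are exactly the tensors of rank at most one in some unfolding. The partition rank is the least number of terms that sum to $W$.

Call $\max S$ the *level* of the term. Given weights $w_1,\dots,w_d\in[1/N,1]$, let $\rho(W)$ be the least total weight of a decomposition, where a term of level $k$ weighs $w_k$. Unit weights give the partition rank. Following the idea in [21] of measuring rank relative to dimension, we also use the *scaled weights*
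$$w_k=1/\min(n_k,\ n_{k+1}\cdots n_K).\tag{1}$$
When all $n_k=n$, these give the partition rank divided by $n$.

The latent trace norms relax the single-mode terms additively. A multiplicative relaxation rescales every mode by a matrix, as in tensor scaling [4] and Derksen's $G$-stable rank [6]. Both relaxations track slice rank. A term such as $q(x_1,x_2)h(x_3)$ calls for more, because the direction to suppress in $x_2$ depends on $x_1$.

### 2.2 A new estimator

We let the scaling of each mode depend on random vectors drawn in the earlier modes. Let $\xi_k\in\mathbb C^{n_k}$ be independent standard complex Gaussian vectors, and let $\omega$ be an independent random seed. A *scheme* $\pi$ generates
$$x_k=g_k(\omega,\xi_1,\dots,\xi_{k-1})\,\xi_k,\qquad k=1,\dots,d,$$
where the $g_k$ are measurable square matrices with $\Sigma_k:=g_kg_k^*\preceq I$. Define
$$\|W\|_\pi^2=\mathbb E\|W(x)\|^2=:\langle W,M_\pi W\rangle,$$
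$$H(\pi)=-\sum_kw_k\,\mathbb E\log\det\Sigma_k,\qquad \delta(\pi)=\sum_kw_k\,\mathbb E\operatorname{tr}(I-\Sigma_k).$$
A scheme is *regular* if all $g_k$ are invertible and $H(\pi)<\infty$. In that case $\Sigma_k$ is a function of $(\omega,x_{<k})$.

Given data $Y$ and $\lambda>0$, we approximately minimize
$$J(\pi)=\|Y\|_\pi^2+\lambda H(\pi)$$
over regular schemes and return
$$\hat W=Y-M_\pi Y.\tag{2}$$
For a matrix, the exact minimizer replaces each singular value $s$ by $(s-\lambda w_1/s)_+$. The penalty is related to the log-det heuristic [8].

Let $W_k$ be the matrix of the linear map $x_k\mapsto W(x_{<k},x_k,\cdot,\dots,\cdot)$. Integrating one mode at a time gives
$$\|W\|_F^2-\|W\|_\pi^2=\sum_k\mathbb E\operatorname{tr}\big[W_k(I-\Sigma_k)W_k^*\big],\tag{3}$$
so $0\preceq M_\pi\preceq I$. We measure noise by
$$\|Z\|_{[\rho]}^2=\sup\{\langle Z,(I-M_\pi)Z\rangle:\ \delta(\pi)\le\rho\}.$$
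For matrices and integer $\rho/w_1$, this is the sum of the $\rho/w_1$ largest squared singular values. For $\rho\ge1/N$ and every scheme $\pi$,
$$\langle Z,(I-M_\pi)Z\rangle\le\Big(1+\frac{\delta(\pi)}\rho\Big)\|Z\|_{[\rho]}^2,\qquad \frac{\|Z\|_F}N\le\|Z\|_{[\rho]}\le\|Z\|_F.\tag{4}$$
The first inequality follows by mixing $\pi$ with the scheme $g_k=I$. The lower bound uses $\Sigma_1=(1-N^{-2})I$ and $\Sigma_k=I$ for $k>1$.

## 3 Theory for denoising, regression and multitask learning

Let $J^*$ be the infimum of $J$ over regular schemes.

**Lemma 1.** *There is a regular scheme with $J(\pi)\le J^*+\lambda/N$ and $\|Y(x)\|\le\sqrt\lambda\|\xi_d\|$ that can be sampled, given $Y$ and $\lambda$, in expected time polynomial in $N$ and $\log(2+\|Y\|_F^2/\lambda)$.*

The reason is that each stage of the minimization is geodesically convex; see Appendix A.

**Theorem 1.** *A Monte Carlo version of (2) runs in expected time polynomial in $N$, $1/p$ and $\log(2+\|Y\|_F^2/\lambda)$, and has the following property with probability at least $1-p$. For every tensor $L$ and every $\rho\ge\max(\rho(L),1/N)$ with*
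$$\|Y-L\|_{[\rho]}^2\le\frac{\lambda\rho}{128\,d},$$
*we have*
$$\|\hat W-L\|_F\le5\sqrt{\lambda\rho},\qquad |\langle G,\hat W-L\rangle|\le C\sqrt{\lambda\rho}\,\|G\|_{[\rho]}\quad\text{for all }G.$$

The proof, in Appendix B, embeds a near-optimal scheme in the boundary of a random analytic disc whose center is a zero of $L$. Doing so costs one Blaschke factor per term, whatever the size of the term. This is why cancellation and conditioning play no role. Klartag [11] uses a related idea, coupling a Gaussian vector holomorphically with a point of an analytic set.

The corollaries use the weights (1) and a real true tensor $W^*$. They assume $\min_kn_k\ge(\log N)/K$, which always holds when the dimensions are equal. They are proved in Appendix C.

**Corollary 1** (Denoising). *Let $Y-W^*$ have independent $N(0,\sigma^2)$ entries, and take $\lambda=C\sigma^2N$. With probability at least $1-2/N$,*
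$$\|\hat W-W^*\|_F^2\le C\inf_L\big(\|L-W^*\|_F^2+\sigma^2N\rho(L)\big)+C\sigma^2.$$

In the next two corollaries the algorithm is given $\sigma$, $\epsilon>0$, $B\ge\|W^*\|_F$ and $\rho\ge\max(\rho(W^*),1/N)$. Its expected time is polynomial in the size of the data and $\log(2+B/\epsilon)$.

**Corollary 2** (Regression). *Observe $y_i=\langle X_i,W^*\rangle+e_i$ for $i\le m$, with standard Gaussian tensors $X_i$ and $e_i\sim N(0,\sigma^2)$, all independent. If $m\ge CN\rho$, then with probability at least $1-3e^{-cm}-2/N$ one can compute $\hat W$ with*
$$\|\hat W-W^*\|_F\le\epsilon+C\sigma\sqrt{N\rho/m}.$$

**Corollary 3** (Multitask learning). *Let the mode-1 fibers of $W^*$ be the weight vectors of $N/n_1$ regression tasks with independent $N(0,\sigma^2)$ noise. Suppose every task has $m$ examples whose empirical second moment matrix is within a small constant $c$ of $I$ in operator norm. With probability at least $1-2/N$, one can compute an estimate whose average squared error per task is at most $\epsilon^2+C\sigma^2n_1\rho/m$.*

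For equal dimensions and partition rank $r\le n$, we have $N\rho=rn^{K-1}$. The tensors supported on $r$ parallel slices form a subspace of this dimension inside the model. Hence every denoiser has worst-case risk at least $\sigma^2rn^{K-1}$, and fewer than $rn^{K-1}$ measurements cannot determine the tensor. In this setting, the rate in Corollary 1 and the sample size in Corollary 2 are optimal for every $r$.

## 4 Explicit factorization

Let $\mathrm{opt}_r(W)$ be the infimum of $\|W-L\|_F$ over all $L$ of partition rank at most $r$.

**Theorem 2.** *Given any $W$ and integers $r,b\ge1$, a randomized algorithm returns at most $Cr$ terms in expected time polynomial in $N$ and $b$. With probability at least $0.9$, their sum $\hat L$ satisfies*
$$\|W-\hat L\|_F\le Cr^{C}\big(\mathrm{opt}_r(W)+2^{-b}\|W\|_F\big).$$

Neither factor depends on the dimensions. The proof, in Appendix D, samples a point from the scheme, walks through kernels one mode at a time, and differentiates. The last two ideas come from Cohen and Moshkovitz [5] and Moshkovitz and Zhu [16], who use them to prove that exact decompositions exist. Our contribution is to find the starting point in polynomial time and to make the construction stable under arbitrary noise.

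## 5 Discussion

At any fixed order, mixing arbitrary unfoldings costs only a constant factor in denoising error and Gaussian sample size, compared with knowing one low-rank mode of an equal-sized tensor.

Several limits remain. The running time has an exponent that grows with $K$, we do not analyze bit complexity, and we report no experiments. The weights (1) do not reward a term for lying in a nearly square unfolding, and we claim optimality only for equal dimensions. Missing entries and unobserved tasks are not covered. Finally, we could not replace the factor $r^C$ in Theorem 2 by a constant.

## Supplementary material

In Appendices A and B we rescale so that $\lambda=1$. Both use the following classical theorem.

**Spectral factorization** [20]. *Let $\Sigma(\theta)$ be measurable on the unit circle, with $0\prec\Sigma\preceq I$ and $\log\det\Sigma$ integrable. There is a unique holomorphic matrix function $\Gamma$ on the open disc, the outer factor, such that:*

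- *$\Gamma(0)\succ0$, and each $\Gamma(\tau)$ is an invertible contraction;*
- *the radial limits satisfy $\Gamma\Gamma^*=\Sigma$ almost everywhere;*
- *the mean of $\log|\det\Gamma|^2$ over each circle $|\tau|=s<1$ equals the mean of $\log\det\Sigma$.*

The Taylor coefficients of $\Gamma$ are limits of finite linear prediction problems, so they depend measurably on $\Sigma$.

## A Proof of Lemma 1

Put $\Phi_{d+1}(v)=\|v\|^2$. For $F$ multilinear in $x_k,\dots,x_d$, put
$$J_k(F,\Sigma)=\mathbb E\,\Phi_{k+1}\big(F(\Sigma^{1/2}\xi_k,\cdot)\big)-w_k\log\det\Sigma,\qquad \Phi_k(F)=\inf_{0\prec\Sigma\preceq I}J_k(F,\Sigma).$$
By backward induction, $J^*\ge\Phi_1(Y)$ and $0\le\Phi_k(F)\le\|F\|_F^2$. The choice $\Sigma^0=I/(1+\|F\|_F^2)$ gives
$$\Phi_k(F)\le J_k(F,\Sigma^0)\le B:=1+N\log(1+\|F\|_F^2).\tag{5}$$
Every $\Sigma$ with $J_k\le B$ satisfies $\Sigma\succeq e^{-NB}I$. Thus the infimum is attained and, inductively, $\Phi_k$ is continuous.

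**Each $\Phi_k$ is plurisubharmonic.** This is a form of the minimum principle [12, 15], which we prove directly. Assume it for $\Phi_{k+1}$, and fix $F,F'$ and $\gamma>0$. By continuity there is a piecewise constant $\Sigma(\theta)$ that is $\gamma$-optimal for $F+e^{i\theta}F'$. Let $\Gamma$ be its outer factor. The function
$$\tau\mapsto\mathbb E\,\Phi_{k+1}\big((F+\tau F')(\Gamma(\tau)\xi_k,\cdot)\big)-w_k\log|\det\Gamma(\tau)|^2$$
is bounded and subharmonic. Comparing its value at $0$ with its boundary mean gives $\Phi_k(F)\le\mathbb E_\theta\Phi_k(F+e^{i\theta}F')+\gamma$. Now let $\gamma\to0$.

**Geodesic convexity.** Let $g=\Sigma^{1/2}$ and let $V$ be Hermitian. The function $\tau\mapsto\mathbb E\,\Phi_{k+1}(F(ge^{\tau V/2}\xi_k,\cdot))$ is subharmonic. It does not depend on $\operatorname{Im}\tau$, because the law of $\xi_k$ is unitarily invariant. Hence $t\mapsto J_k(F,ge^{tV}g)$ is convex on $\mathbb R$.

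**Optimization.** For $k=d$, the minimizer is $\Sigma=\min(1,w_d/(F^*F))$, defined on eigenvalues. It satisfies $\|F\Sigma^{1/2}\|_{\rm op}\le1$.

For $k<d$, start at $\Sigma^0$. At the current $\Sigma=g^2$, consider
$$f(X)=J_k(F,g(I+X)g),\qquad \mathcal X=\{X=X^*:X\preceq\Sigma^{-1}-I\}.$$
Differentiating the Gaussian density gives
$$\nabla f(0)=\mathbb E\big[\Phi_{k+1}(F(g\xi_k,\cdot))(\xi_k\xi_k^*-I)\big]-w_kI.$$
By (5), $\Phi_{k+1}(F(g\xi_k,\cdot))\le1+N\log(1+\|F\|_F^2\|\xi_k\|^2)$. Differentiating the density twice therefore bounds the Hessian of $f$ on $\|X\|_{\rm op}\le1/2$ by some $\Lambda=\mathrm{poly}(N,B)$. We take $\Lambda\ge2\|\nabla f(0)\|_F+2$.

Fix an accuracy $\gamma\le1$ and put $D=N^2B$. Compute an estimate $\hat\nabla$ within $\alpha=\gamma/(4D)$ of $\nabla f(0)$ by Monte Carlo, evaluating $\Phi_{k+1}$ recursively. Let $X$ minimize $\langle\hat\nabla,X\rangle+\Lambda\|X\|_F^2$ over $\mathcal X$, and let $\mu$ be the minimum. This takes one eigendecomposition. We have $\|X\|_F\le1/2$ and
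$$f(X)-f(0)\le\mu+\alpha^2/(2\Lambda).$$
If $\mu\le-\gamma^2/(16\Lambda D^2)$, move to $g(I+X)g$. This lowers $J_k$ by at least $\gamma^2/(32\Lambda D^2)$, so there are polynomially many moves. Otherwise stop.

At the stop, $\Sigma$ is $\gamma$-optimal. To see this, write a minimizer as $ge^Vg$. Then $\|V\|_F\le D$, and $V\preceq e^V-I\preceq\Sigma^{-1}-I$, so $V\in\mathcal X$. If the gap exceeded $\gamma$, convexity would give $\langle\hat\nabla,V\rangle\le-\gamma/2$. The feasible point $\gamma V/(4\Lambda D^2)$ would then force $\mu\le-\gamma^2/(16\Lambda D^2)$.

One more Monte Carlo average evaluates $\Phi_k(F)$. The recursion has constant depth, so its expected time is polynomial in $N$, $B$, $1/\gamma$ and the inverse failure probability. Cap the number of moves, and return $\Sigma^0$ if $-w_k\log\det\Sigma$ ever exceeds $B$. The output then always has $J_k\le\mathrm{poly}(N,B)$. So its *expected* gap can be made at most $1/(dN)$.

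Define $\pi$ by running this routine on $F=Y(x_{<k},\cdot)$ at stage $k$, with the routine's coins as the seed. Summing the expected gaps gives $J(\pi)\le\Phi_1(Y)+1/N$. $\square$

## B Proof of Theorem 1

Put $Z=Y-L$ and $\eta=1/(128d)$. By (4), every scheme $\pi'$ satisfies
$$\|Z\|_F^2-\|Z\|_{\pi'}^2\le\eta\,(\rho+\delta(\pi')).\tag{6}$$

### B.1 Analytic discs

Let $\pi$ be regular. For fixed $(\omega,\xi)$ we build bounded holomorphic maps $x_k(\tau)$ on the unit disc, one after another. Let $\Gamma_k$ be the outer factor of $\theta\mapsto\Sigma_k(\omega,x_{<k}(e^{i\theta}))$. Choose an orthogonal projection $Q_k$, measurably in $(\omega,\xi_{<k})$, and set
$$x_k(\tau)=\Gamma_k(\tau)\,(I-Q_k+\tau Q_k)\,\xi_k .$$
The middle factor is unitary when $|\tau|=1$. So, by induction on $k$, the vectors $x(e^{i\theta})$ with uniform $\theta$ have the same joint law with $\omega$ as under $\pi$. Since $H(\pi)<\infty$, the next outer factor exists almost surely.

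For $0\le s<1$, let $\pi_s$ be the scheme $x(se^{i\theta})$, with $\theta$ added to the seed. Let $c_j(W)$ be the expected squared norm of the $j$th Taylor coefficient of $W(x(\tau))$. Each $c_j$ is a nonnegative quadratic form in $W$. Parseval's identity gives
$$\|W\|_\pi^2=\sum_{j\ge0}c_j(W),\qquad\|W\|_{\pi_s}^2=\sum_{j\ge0}s^{2j}c_j(W).\tag{7}$$
For $s>0$ the scheme $\pi_s$ is regular, and the mean value property of outer factors gives
$$H(\pi_s)=H(\pi)+\log(s^{-2})\sum_kw_k\,\mathbb E\operatorname{rank}Q_k.\tag{8}$$
For any scheme, $\mathbb E\operatorname{tr}\Sigma_k=\mathbb E\|x_k\|^2\le n_k$. Applying Parseval's identity to $x_k(\tau)$ therefore gives
$$\delta(\pi)\le\delta(\pi_s),\qquad(1-s^2)\,\delta(\pi_0)\le\delta(\pi_s).\tag{9}$$

### B.2 Near-optimal schemes contract few directions

**Lemma 2.** *If $\pi$ is regular and $J(\pi)\le J^*+\gamma$, then $\delta(\pi)\le4d\gamma+16d\|L\|_\pi^2+\rho$.*

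*Proof.* Fix $k$ and an integer $T$, and put $u=s^2=2^{-1/T}$. Then $u^{-1}-1\le1/T$.

We define an expansion step on a regular scheme $\pi'$. Let $P$ be the spectral projection of its $\Sigma_k$ onto the eigenvalues at most $u$. Build the disc with $Q_k=I-P$ and all other $Q_l=0$. Then $x_{<k}$ does not depend on $\tau$, and
$$x_k(\tau)=\Sigma_k^{1/2}\big(P+\tau(I-P)\big)\xi_k.$$
Let $\pi''$ be $\pi'_s$ with $x_k$ divided by $\tau$. This divides the selected eigenvalues of $\Sigma_k$ by $u$ and leaves the others unchanged. It also preserves the law of the earlier modes. So $\pi''$ is a regular scheme.

Put $v=w_k\mathbb E\operatorname{rank}P$. The later modes contribute the same amount to $H$ as before, so
$$H(\pi'')=H(\pi')-v\,(\log2)/T.$$
By multilinearity, $\|W\|_{\pi''}^2=\sum_ju^{j-1}c_j(W)$. Hence
$$\|Y\|_{\pi''}^2\le\|Y\|_{\pi'}^2+c_0(Y)/T,\qquad\|L\|_{\pi''}^2\le\|L\|_{\pi'}^2/u.$$

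Apply this step $T$ times, starting from $\pi$. Throughout, $c_0(L)\le\|L\|_{\pi'}^2\le2\|L\|_\pi^2$. Also $c_0(Z)\le\mathbb E\|Z_kP\|_F^2$, since $x_k(0)$ has covariance at most $P$ and the later modes are contractions.

To bound this expectation, consider the scheme that follows $\pi'$ before mode $k$, uses covariance $I-P$ in mode $k$, and uses $I$ afterwards. Its value of $\delta$ is at most $\delta(\pi)+v$. By (3) and (6),
$$\mathbb E\|Z_kP\|_F^2\le\eta(\rho+\delta(\pi)+v).$$
Let $\bar v$ be the average of $v$ over the $T$ steps. Since $c_0(Y)\le2c_0(L)+2c_0(Z)$ and $J$ cannot fall by more than $\gamma$,
$$\bar v\log2\le\gamma+4\|L\|_\pi^2+2\eta\,(\rho+\delta(\pi)+\bar v).$$
An eigenvalue $t$ of the original $\Sigma_k$ is expanded $\min(T,\lfloor T\log_2(1/t)\rfloor)$ times. As $\min(1,\log_2(1/t))\ge1-t$, the limit of $\bar v$ as $T\to\infty$ is at least $w_k\mathbb E\operatorname{tr}(I-\Sigma_k)$. Using $\log2-2\eta\ge1/2$ and summing over $k$ gives
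$$\delta(\pi)/2\le d\gamma+4d\|L\|_\pi^2+2d\eta(\rho+\delta(\pi)).$$
The claim follows because $2d\eta\le1/4$. $\square$

### B.3 A disc centered on a zero of $L$

Let $\pi$ be the scheme of Lemma 1, so $J(\pi)\le J^*+\rho$. Fix a decomposition $L=\sum_iq_ih_i$ of weight at most $\rho$.

In the disc construction, let $I-Q_k$ project onto the common kernel of the linear forms
$$\xi\mapsto q_i\big(x_{<k}(0),\Gamma_k(0)\xi\big),$$
where $i$ ranges over the terms of level $k$. Then every $q_i$ vanishes at $x(0)$, and $\sum_kw_k\operatorname{rank}Q_k\le\rho$. Thus
$$c_0(L)=0,\qquad M_{\pi_0}L=0,\qquad 0\preceq M_{\pi_0}\preceq M_\pi.\tag{10}$$

Take $s^2=1/2$ and write $o(W)=\sum_{j\ge1}c_j(W)$. By (7),
$$o(W)\le2(\|W\|_\pi^2-\|W\|_{\pi_s}^2).$$
By (8), $H(\pi_s)\le H(\pi)+\rho$. Since $J(\pi_s)\ge J(\pi)-\rho$, we obtain $o(Y)\le4\rho$.

We also have $J(\pi_s)\le J^*+2\rho$ and $\|L\|_{\pi_s}\le\|L\|_\pi$. Lemma 2, applied to $\pi_s$, gives
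$$\delta(\pi_s)\le(8d+1)\rho+16d\|L\|_\pi^2.$$
By (6), $o(Z)\le2\eta(\rho+\delta(\pi_s))$. Therefore
$$\|L\|_\pi^2=o(L)\le2o(Y)+2o(Z)\le9\rho+\tfrac12\|L\|_\pi^2 .$$
Together with (9), this yields
$$\|L\|_\pi^2\le18\rho,\qquad\delta(\pi)\le300d\rho,\qquad\delta(\pi_0)\le600d\rho.\tag{11}$$

### B.4 The error

By (10), the exact estimator satisfies
$$\hat W-L=(I-M_\pi)Z-(M_\pi-M_{\pi_0})L.$$
Both operators lie between $0$ and $I-M_{\pi_0}$, and they sum to $I-M_{\pi_0}$. By Cauchy–Schwarz, (6) and (11),
$$|\langle G,\hat W-L\rangle|^2\le\langle G,(I-M_{\pi_0})G\rangle\big(\langle Z,(I-M_\pi)Z\rangle+\|L\|_\pi^2\big)\le21\rho\,\langle G,(I-M_{\pi_0})G\rangle.$$
The last inner product is at most $\|G\|_F^2$. By (4) and (11), it is also at most $601d\|G\|_{[\rho]}^2$.

It remains to compute $M_\pi Y=\mathbb E[\bar x_1\otimes\cdots\otimes\bar x_d\otimes Y(x)]$. By Lemma 1, the integrand has norm at most $\|\xi_d\|\prod_k\|\xi_k\|$. So $\mathrm{poly}(N)/p$ samples give Frobenius error at most $0.4N^{-3/2}$ with probability at least $1-p$. By (4), this error fits within both claimed bounds. $\square$

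## C Proofs of Corollaries 1–3

**Lemma 3.** *Under the assumptions of the corollaries on weights and dimensions, let $Z$ be a centered real Gaussian tensor with covariance at most $I$. For $\rho\ge1/N$ we have $\mathbb E\|Z\|_{[\rho]}^2\le CN\rho$. With probability at least $1-N^{-2}$, the bound $\|Z\|_{[\rho]}^2\le CN\rho$ holds for all such $\rho$.*

*Proof.* For any constant $\kappa$, the $k$th summand of (3) is at most
$$\kappa Nw_k\,\mathbb E\operatorname{tr}(I-\Sigma_k)+n_k\,\mathbb E\big(\|Z_k(x_{<k})\|_{\rm op}^2-\kappa Nw_k\big)_+ .$$
The last integrand is convex in each $x_l$ separately. By Jensen's inequality, its mean does not decrease when we replace $x_{k-1},\dots,x_1$, in that order, by standard Gaussian vectors. Hence $\|Z\|_{[\rho]}^2\le\kappa N\rho+\Xi(Z)$, where
$$\Xi(Z)=\sum_kn_k\,\mathbb E_\xi\big(\|Z_k(\xi_{<k})\|_{\rm op}^2-\kappa Nw_k\big)_+ .$$
Since $\Xi$ is convex, its mean is largest when $Z$ has covariance $I$. In that case
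$$\frac{\|Z_k(\xi_{<k})\|_{\rm op}^2}{Nw_k}=\frac{\|\Omega\|_{\rm op}^2}{\max(n_k,\ n_{k+1}\cdots n_K)}\prod_{l<k}\frac{\|\xi_l\|^2}{n_l}.$$
Given $\xi$, the real and imaginary parts of $\Omega$ each have i.i.d. Gaussian entries of variance at most one. All dimensions are at least $(\log N)/K$. So Gaussian concentration shows that each factor exceeds a large constant with probability at most $N^{-a}$, for any prescribed $a$. The product has bounded second moment. For large $\kappa$, Cauchy–Schwarz gives $\mathbb E\,\Xi\le N^{-2}$. Markov's inequality finishes the proof. $\square$

**Corollary 1.** On the event of Lemma 3,
$$\|Y-L\|_{[\rho]}^2\le2\|W^*-L\|_F^2+2C\sigma^2N\rho.$$
Take $\lambda=512dC\sigma^2N$. Apply Theorem 1 with $p=1/N$ and
$$\rho=\max\big(\rho(L),\ 1/N,\ 512d\|W^*-L\|_F^2/\lambda\big).\qquad\square$$

**Corollaries 2 and 3.** We use iterative thresholding, as in [10]. Let
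$$\mathcal T=\{\Delta\text{ real}:\ \langle G,\Delta\rangle\le\|G\|_{[\rho]}\text{ for all real }G\}.$$
This symmetric convex set lies in the Frobenius unit ball, and its support function is $\|\cdot\|_{[\rho]}$.

First, $W^*\in B\mathcal T$. Indeed, let $\Sigma_k$ project onto the common kernel of the level-$k$ forms $q_i(x_{<k},\cdot)$ of $W^*$. This scheme has $\delta(\pi)\le\rho$ and $M_\pi W^*=0$. So $\langle G,W^*\rangle=\langle G,(I-M_\pi)W^*\rangle\le B\|G\|_{[\rho]}$.

Divide all inputs and responses by $\sqrt m$, and write the data as $y=AW^*+e$. We claim that, for a small constant $c_0$ of our choice,
$$\|(I-A^\top A)\Delta\|_{[\rho]}\le c_0\quad(\Delta\in\mathcal T),\qquad\|A^\top e\|_{[\rho]}\le\nu:=C\sigma\sqrt{N\rho/m}.\tag{12}$$

In Corollary 3, the first bound follows from $\|I-A^\top A\|_{\rm op}\le c$. The second follows from Lemma 3, since $A^\top e$ has covariance at most $(2\sigma^2/m)I$.

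In Corollary 2, Lemma 3 shows that $\mathcal T$ has Gaussian width at most $\sqrt{CN\rho}$. The matrix deviation inequality [14] states that, with probability at least $1-2e^{-t^2}$,
$$\sup_{\Delta\in\mathcal T}\big|\|A\Delta\|-\|\Delta\|_F\big|\le C(\text{width}+t)/\sqrt m .$$
Take $t=c\sqrt m$ and polarize to get the first bound. Given $e$, the tensor $A^\top e$ has i.i.d. Gaussian entries of variance $\|e\|^2/m$. Moreover $\|e\|\le2\sigma$ with probability at least $1-e^{-m/2}$. Lemma 3 gives the second bound.

Now set $\hat W_0=0$ and $b_0=B$. Suppose $\hat W_t-W^*\in b_t\mathcal T$. By (12), the tensor $Y_t=\hat W_t+A^\top(y-A\hat W_t)$ satisfies
$$\|Y_t-W^*\|_{[\rho]}\le c_0b_t+\nu.$$
Apply Theorem 1 to $Y_t$ with $\lambda=128d(c_0b_t+\nu)^2/\rho$, and let $\hat W_{t+1}$ be the real part of the output. The second bound of the theorem gives $\hat W_{t+1}-W^*\in b_{t+1}\mathcal T$ with $b_{t+1}=C_1(c_0b_t+\nu)$.

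Choose $c_0=1/(2C_1)$. Then
$$\|\hat W_t-W^*\|_F\le b_t\le2^{-t}B+2C_1\nu.$$
Run $O(\log(2+B/\epsilon))$ rounds, with failure probabilities summing to $1/N$. $\square$

## D Proof of Theorem 2

Let $t_j(A)$ be the Frobenius distance from a matrix $A$ to the matrices of rank at most $j$. Throughout, $p>0$ is a small constant depending on $K$, and other constants may depend on $p$.

### D.1 One Gaussian vector tests a whole family of matrices

**Lemma 4.** *Let $F(y)$, $y\in\mathbb R^m$, be a complex matrix whose entries are polynomials of degree at most $d$. For a standard complex Gaussian vector $\xi$, with probability at least $1-2p$,*
$$t_{14m}(F(y))\le Cm^4\,\|F(y)\xi\|\quad\text{for all }y.$$

*Proof.* We use the fact that $\ell$ real polynomials of degree at most $D$ in $m+1$ variables have at most $(C\ell D)^{m+1}$ sign patterns [18].

Put $j=7(m+1)$ and $s=\lceil C'm^2\rceil$, with $C'$ large. Write $\xi=\Omega u$, where $\Omega$ has $s$ independent standard Gaussian columns $\omega_i$ and $u$ is an independent uniform unit vector. Put $A=F(y)\Omega$.

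*Step 1.* Fix $\Omega$. For $t>0$, the contraction $E(y,t)=A^*A(A^*A+t^2I)^{-1}$ has rational entries of degree $O(s)$. Compare the real and imaginary parts of its entries with all multiples of $\beta=1/(6s^3)$ in $[-1,1]$. This splits the pairs $(y,t)$ into at most $(Cs^6)^{m+1}$ classes. Within a class, $E$ varies by at most $2s\beta$ in operator norm.

From each class that has one, pick a member with $\sigma_j(A)\ge t$. Its matrix $E$ dominates $P/2$ for some projection $P$ of rank $j$. Since $\|Pu\|^2$ has the $\mathrm{Beta}(j,s-j)$ law,
$$\Pr(u^*Eu\le3s\beta)\le\Pr(\|Pu\|^2\le s^{-2})\le s^{-j}.$$
The union over all classes has probability at most $(C/s)^{m+1}\le p$. Outside it, take $t=\sigma_j(A)$ whenever this is positive. Then $s\beta\le u^*Eu\le\|Au\|^2/t^2$. Thus, for all $y$,
$$\sigma_j(A)\le\sqrt6\,s\,\|F(y)\xi\|.\tag{13}$$

*Step 2.* By volume sampling [7], whose proof is the same over $\mathbb C$, some set $U$ of fewer than $j$ independent columns of $A$ leaves a total squared residual of at most $j\,t_{j-1}(A)^2$. So every column is within $t_0=\sqrt{js}\,\sigma_j(A)$ of their span.

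Fix $U$ and the vectors $\omega_i$ for $i\in U$. Consider the sets
$$\big\{v:\ \operatorname{dist}\big(F(y)v,\operatorname{span}_{i\in U}F(y)\omega_i\big)>t\big\},$$
indexed by the pairs $(y,t)$ for which the spanning vectors are independent. Using Gram determinants, membership is one polynomial inequality of degree $O(j)$ in $(y,t)$. These sets therefore have at most $(Cs^2)^{m+1}$ traces on $2s$ points.

The $\varepsilon$-net theorem [3] says that $s'\ge8/\varepsilon$ independent samples miss some set of measure above $\varepsilon$ with probability at most $2^{1-\varepsilon s'/2}$ times the maximal number of traces on $2s'$ points. Take $\varepsilon=1/10$, with the remaining columns as samples. A union bound over $U$ gives failure probability at most
$$2s^j(Cs^2)^{m+1}2^{-(s-j)/20}\le p.$$

Outside this event, let $F'$ be $F(y)$ followed by projection off the chosen span. For a standard Gaussian $v$ we have $\Pr(\|F'v\|>t_0)\le1/10$. The Paley–Zygmund inequality gives $\Pr(\|F'v\|^2\ge\|F'\|_F^2/2)\ge1/8$. Hence $t_{j-1}(F(y))\le\|F'\|_F\le\sqrt2\,t_0$. Combining this with (13) proves the lemma. $\square$

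### D.2 From the scheme to rational maps

We may assume $r\le N$. Suppose first that we know $\nu>\mathrm{opt}_r(W)$. Apply Lemma 1 to $Y=W$ with unit weights and $\lambda=128d\nu^2/r$. Draw a sample $a=(a_1,\dots,a_d)$ from the scheme.

Use (11) with $\rho=r$, together with Markov's inequality. With probability at least $1-p$, we have $\|W(a)\|\le C\nu$, and every $\Sigma_k$ has at most $Cr$ eigenvalues below $1/2$.

For $k=d,\dots,1$, define
$$A_k=W(a_{<k},\cdot,x_{>k}),\qquad B_k=S_kA_k,\qquad P_k=B_k^+B_k,\qquad x_k=(I-P_k)z_k.$$
Here the $z_k$ and the $R_k\times n_K$ matrices $S_k$ are independent and standard complex Gaussian. The integers $R_k=O(r)$ are chosen below. We show by downward induction that, with probability $1-O(p)$,
$$\|W(a_{<k},x_{\ge k})\|\le Cr^C\nu.\tag{14}$$

For $l>k$ we can realize $x_l$, with the same joint law, as $\Omega_ly_l$. Here $\Omega_l$ is an independent Gaussian matrix with $R_l+1$ columns, and $y_l$ is a unit vector in the kernel of $P_l\Omega_l$, chosen as a function of that matrix. This works because $(I-P_l)\Omega_l$ is conditionally independent of $P_l\Omega_l$.

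Condition on the seed, on $a_{<k}$, and on the $\Omega_l$. Then $a_k=g_k\xi_k$ with $\xi_k$ standard Gaussian. The matrix $A_kg_k$ belongs to the polynomial family
$$W(a_{<k},\,g_k\,\cdot\,,\,\Omega_{k+1}y_{k+1},\dots,\Omega_dy_d),$$
which has at most $m=1+2\sum_{l>k}(R_l+1)$ real parameters. Lemma 4 gives $t_{14m}(A_kg_k)\le Cm^4\|A_ka_k\|$. By induction, $\|A_ka_k\|\le Cr^C\nu$. Removing the small eigenvalues of $\Sigma_k$ shows that $t_j(A_k)\le Cr^C\nu$ for $j=14m+\lceil Cr\rceil$.

Set $R_k=2j$. We use the usual sketching argument [9]. Split the singular value decomposition of $A_k$ into its top $j$ part $U_1D_1V_1^*$ and the remainder $U_2D_2V_2^*$. On $\ker B_k$,
$$D_1V_1^*=-(S_kU_1)^+S_kU_2D_2V_2^*.$$
The matrices $S_kU_1$ and $S_kU_2$ are independent, and $\mathbb E\|(S_kU_1)^+\|_F^2\le j/(R_k-j)=1$. Thus, given $A_k$, we have $\mathbb E\|A_kx_k\|^2\le2t_j(A_k)^2$. Markov's inequality proves (14).

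### D.3 Differentiation

Fix $a$ and the $S_k$. Off a null set, the map $x(z)$ is smooth and agrees with a rational function of the real coordinates of $z$. Cramer's rule shows that each stage multiplies the degree by $O(r)$. So $f(z)=W(x(z))$ has degree at most $(Cr)^d$.

Define a tensor $T$ by
$$T(v_1,\dots,v_d)=\partial_{v_1}\cdots\partial_{v_d}f(z),$$
where $\partial_{v_k}$ differentiates $z_k$ in the real direction $v_k$.

**$W-T$ is a sum of $O(r)$ terms.** Write $\partial_U=\prod_{l\in U}\partial_{v_l}$. Let $\mathcal I$ be the ideal generated by the coordinates of $(\partial_UB_k)v_k$, for all $k$ and all $U\subseteq\{k+1,\dots,d\}$. These generators are $\sum_k2^{d-k}R_k=O(r)$ scalar multilinear forms. By the Leibniz rule applied to $P_k=B_k^+B_k$, the coordinates of $(\partial_UP_k)v_k$ lie in $\mathcal I$.

The Leibniz rule also gives
$$T(v)=\sum W(\partial_{U_1}x_1,\dots,\partial_{U_d}x_d).$$
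The sum is over ordered partitions of $[d]$ into possibly empty sets $U_k\subseteq\{k,\dots,d\}$.

The summand with all $U_k=\{k\}$ is $W((I-P_1)v_1,\dots,(I-P_d)v_d)$, which equals $W(v)$ modulo $\mathcal I$. In any other summand, let $k$ be least with $U_k\ne\{k\}$. The index $k$ cannot lie in another block, so $U_k=\{k\}\cup U$ with $U\neq\emptyset$. Then $\partial_{U_k}x_k=-(\partial_UP_k)v_k$, and the summand lies in $\mathcal I$.

Thus $W-T$ is a sum with one term per generator. The generators are computed by automatic differentiation to constant order. The algorithm finds their best cofactors by linear least squares, so its error is at most $\|T\|_F$.

**$T$ is small.** Let $\phi$ be a nonzero ratio of trigonometric polynomials of degree at most $D$. Factoring them writes $\phi'/\phi$ as a constant of size $O(D)$ plus $O(D)$ fractions $\pm ie^{i\theta}/(e^{i\theta}-\zeta)$. Each fraction exceeds $t$ in modulus on a set of measure $O(1/t)$. Hence, for uniform $\theta$,
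$$\Pr\big(|\phi'(\theta)|>CD^2|\phi(\theta)|\big)\le p.\tag{15}$$

Let $h$ be standard complex Gaussian, and let $v_k$ be independent copies of $\operatorname{Re}z_k$. Put $f_0=\operatorname{Re}\langle h,f(z)\rangle$ and $f_k=\partial_{v_k}f_{k-1}$. Each $f_k$ is rational in $z$ of degree at most $(Cr)^d$.

Rotating the pair $(\operatorname{Re}z_k,v_k)$ by an angle $\theta$ preserves its law. Along this rotation, the derivative of $f_{k-1}$ is $f_k$. So (15) gives $|f_k|\le Cr^C|f_{k-1}|$ with probability at least $1-p$. Together with (14) for $k=1$, this gives
$$|f_d|\le Cr^C\nu\quad\text{with probability }1-O(p).$$

Given $T$, the variable $f_d=\operatorname{Re}\langle h,T(v)\rangle$ is a Gaussian polynomial of degree $K$ with second moment $2^{-K}\|T\|_F^2$. By hypercontractivity and Paley–Zygmund, $|f_d|\ge c\|T\|_F$ with probability at least $c$, where $c$ does not depend on $p$. For small enough $p$, it follows that $\|T\|_F\le Cr^C\nu$ with probability at least $0.9$.

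Finally, run the algorithm for $\nu=2^{1-i}\|W\|_F$, $i=0,\dots,b$, and keep the output with the smallest error. One of these values satisfies
$$\mathrm{opt}_r(W)<\nu\le2\max\big(\mathrm{opt}_r(W),\,2^{-b}\|W\|_F\big),$$
which proves the theorem. $\square$
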